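# A Frank–Wolfe Theorem for Quasiconvex Fractional Programming

Claude

*Autonomous unpublished manuscript*

We study the minimization of a ratio $f=h/g$ of polynomials over a polyhedron on which $g$ is positive and $f$ is quasiconvex. Let $\deg h\le d$ and $\deg g\le k\le d$. A finite infimum need not be attained. We prove that it is always reached by at most $k$ successive passages to the limit along lines, whatever the numerator and the number of variables. In particular, it is approached inside an affine subspace of dimension at most $k$. If the infimum is $-\infty$, then $k+1$ passages suffice. For $k\ge1$, restricting the problem to a ball of radius $R$ raises a finite infimum by $O(R^{-1/\gamma})$, where $\gamma=\big((d-k)!+\dots+(d-1)!\big)/(d-k)!$. None of the bounds $k$, $k+1$ and $\gamma$ can be lowered in general. For finite infima, we also obtain bounds independent of the number of variables on closed convex sets bounded by algebraic hypersurfaces of given degrees.

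*Keywords:* Frank–Wolfe theorem, fractional programming, quasiconvexity, higher order asymptotic analysis, unattained infima, asymptotes.

*2020 Mathematics Subject Classification:* 90C32, 90C26, 14P10.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a nonempty closed convex set. Let $h,g$ be real polynomials with $g>0$ on $K$, $\deg h\le d$ and $\deg g\le k\le d$. We consider the fractional minimization problem

$$\nu:=\inf_{x\in K}f(x),\qquad f(x):=\frac{h(x)}{g(x)}.\tag{1}$$

Such ratios measure cost per unit of time or risk per unit of return, and sums and products of ratios take the same form. They are often nonconvex, and the natural assumption is that $f$ is quasiconvex on $K$ (see [7]). This holds, for instance, if $h$ is convex and $g$ is affine, or if $h\ge0$ is convex and $g$ is concave on $K$.

If $g=1$ and $K$ is a polyhedron, a finite infimum is attained when $h$ is quadratic [12], cubic [1], or quasiconvex on $K$ (see [5, 18] and [17, Theorem 1]). A recent extension with a nonlinear constraint is given in [15]. Attainment fails as soon as a denominator is present, as $1/x$ on $[1,+\infty[$ shows. The existence results for ratios in [4, 6, 20] therefore need additional conditions.

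Our starting point is the work of Lara [14]. For a quadratic over an affine function, he uses asymptotic directions to give a necessary condition for $\nu>-\infty$ and a sufficient condition for attainment. Continuing [11], he also characterizes, by first and second order asymptotic functions, the quasiconvex problems whose solution set is nonempty and compact.

Two questions remain when there is no solution. To what order must asymptotic analysis be carried in order to find $\nu$? And how fast do the truncated values

$$\nu(R):=\min\{f(x):\ x\in K,\ \|x\|\le R\},\tag{2}$$

on which the existence proof of [14] is built, converge to $\nu$?

Without quasiconvexity, both answers depend on $n$ even for an affine denominator. Take

$$f(x)=\frac1{x_1}+\sum_{j<n}(x_{j+1}-x_j^2)^2,\qquad K=\{x:\ x_1\ge1\}.$$

Every minimizing sequence eventually leaves each hyperplane, and $\nu(R)$ is of order $R^{-1/2^{n-1}}$. Such exponential dependence on $n$ is typical of Łojasiewicz inequalities (see [3]).

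We show that quasiconvexity removes the dependence on $n$. Let $K$ be a polyhedron and let $f$ be quasiconvex on $K$. Nothing is assumed about $f$ outside $K$.

* **The order is at most the degree of the denominator** (Theorem 4.1). A finite infimum is an iterated limit of order at most $k$, and the infimum $-\infty$ is one of order at most $k+1$. For $k=0$ we recover the Frank–Wolfe theorem for quasiconvex polynomials. For $k=1$, a finite infimum is attained or approached along a half-line, whatever the numerator.
* **The worst rate depends only on the degrees** (Theorem 4.3). If $\nu$ is finite and $k\ge 1$, then $\nu(R)-\nu=O(R^{-1/\gamma(d,k)})$, where

$$\gamma(d,k):=\frac1{(d-k)!}\sum_{j=d-k}^{d-1}j!.$$

Thus $\gamma(d,1)=1$, $\gamma(d,2)=d$ and $\gamma(d,3)=(d-1)^2$. For every $d\ge k\ge1$, one example attains both the order $k$ and the exponent $\gamma(d,k)$. Theorem 4.6 gives dimension and rate bounds for finite infima on convex sets with curved algebraic boundary. The constants in our $O$-estimates depend on the data.

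Several of our tools have antecedents. Iterated directions at infinity underlie the astral space of [10], where a convex function may need $n$ of them. A bound on the number of directions is known for weakly infeasible semidefinite programs [16], and we recover it in Corollary 4.7. Regions where one monomial dominates a polynomial come from the theory of amoebas [19]. The passage from sums of points to minima of exponents is that of tropical convexity [8].

Section 2 contains notation and preliminary facts. In Section 3 we replace a minimizing curve by monomial curves and study their exponents. The main theorems and the examples showing their sharpness are in Section 4.

## 2. Preliminaries and basic definitions

We write $\operatorname{cl}K$, $\operatorname{ri}K$, $\operatorname{aff}K$ and $K^\infty$ for the closure, relative interior, affine hull and asymptotic cone of $K$ (see [2]). The function $f$ is *quasiconvex* on $K$ if all the sets $\{x\in K: f(x)\le\lambda\}$ are convex. We put $s_+:=\max\{s,0\}$. For positive functions, $\varphi\asymp\psi$ means that $\varphi=O(\psi)$ and $\psi=O(\varphi)$.

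We use three standard facts (see [9]). Semialgebraic sets are stable under projections. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ either vanishes for all small $t$ or equals $ct^a(1+o(1))$ as $t\downarrow0$, with $c\ne0$ and $a\in\mathbb Q$.

### 2.1. Higher order asymptotic analysis

Write the points of $\mathbb R^{n+1}$ as $y=(x,\tau)$ and regard $\tau$ as a linear form. For $\tau>0$ put $\pi(y):=x/\tau$. The set

$$\widehat K:=\{y:\ \tau(y)>0,\ \pi(y)\in K\}$$

is a convex cone, and $\operatorname{cl}\widehat K=\widehat K\cup(K^\infty\times\{0\})$. Define

$$H:=\tau^dh(x/\tau),\qquad Q:=\tau^dg(x/\tau),\qquad F:=H/Q=f\circ\pi .$$

Then $H$ and $Q$ are forms of degree $d$, and $\tau^{d-k}$ divides $Q$. If $f$ is quasiconvex on $K$, then

$$F(y+y')\le\max\{F(y),F(y')\},\quad\forall\,y,y'\in\widehat K,\tag{3}$$

because $\pi(y+y')$ lies between $\pi(y)$ and $\pi(y')$.

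**Definition 2.1.** An *asymptotic value of order $r$* of $f$ on $K$ is a quantity

$$\lim_{t_r\to+\infty}\cdots\lim_{t_1\to+\infty}F(w+t_1w_1+\dots+t_rw_r),\qquad w\in\widehat K,\quad w_1,\dots,w_r\in\operatorname{cl}\widehat K.\tag{4}$$

These limits exist in $[-\infty,+\infty]$ by semialgebraicity. Order $0$ gives the values of $f$ on $K$, and order $1$ adds its limits along feasible half-lines. The points $\pi(w+\sum t_iw_i)$ lie in an affine subspace $L$ of dimension at most $r$. Hence, if (4) equals $\nu$, then $\inf_{K\cap L}f=\nu$.

To evaluate (4), order the monomials in $t_1,\dots,t_r$ lexicographically, with $t_1$ the most significant variable. A nonzero polynomial has the sign of its leading coefficient when $t_r$ is large, then $t_{r-1}$ is large enough, and so on. Comparing degrees in one variable at a time gives the following rule.

**(L)** The value (4) is $0$ if every monomial of the numerator is smaller than the leading monomial of the denominator. It is $-\infty$ if the numerator has the larger leading monomial and the two leading coefficients have opposite signs.

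### 2.2. Weights

Fix linear coordinates $y_0,\dots,y_n$ on $\mathbb R^{n+1}$. For $b\in\mathbb R^{n+1}$ put $t^b:=(t^{b_0},\dots,t^{b_n})$. Given a nonzero form $P=\sum c_\alpha y^\alpha$, let

$$\operatorname{ord}_bP:=\min\{\langle b,\alpha\rangle:\ c_\alpha\neq0\}.$$

The exponents attaining this minimum are called *initial*, and they form the set $\operatorname{In}_bP$. We have $\operatorname{ord}_b(PP')=\operatorname{ord}_bP+\operatorname{ord}_bP'$. Also, $\operatorname{In}_{b'}P\subseteq\operatorname{In}_bP$ for all $b'$ near $b$.

Call $b$ *generic* if its coordinates are linearly independent over $\mathbb Q$. Generic vectors are dense. For such $b$, every nonzero form $P$ has a single initial monomial, and

$$y_j(t)\asymp t^{b_j}\ \text{ for all }j\quad\Longrightarrow\quad|P(y(t))|\asymp t^{\operatorname{ord}_bP}\qquad(t\downarrow0).\tag{5}$$

Let $\kappa$ be the sum of the degrees of the distinct irreducible factors of $g$, so that $\kappa\le k$. Up to a constant, $Q$ is a product of powers of $\tau$ and of the homogenizations of these factors. Since initial monomials multiply, we have:

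**(S)** For generic $b$, the initial monomials of $\tau$ and $Q$ together involve at most $\kappa+1$ variables. The same holds for their lexicographically leading monomials.

### 2.3. Convex sets with algebraic boundary

**Definition 2.2.** A nonempty closed convex set $K$ has *type* $(d_1,\dots,d_m)$ if there are polynomials $p_1,\dots,p_{m'}$, with $m'\ge m$, such that:

(i) no $p_i$ vanishes identically on $\operatorname{aff}K$, and their product vanishes on $K\setminus\operatorname{ri}K$;

(ii) $\deg p_i\le d_i$ for $i\le m$, and $\deg p_i\le1$ for $i>m$.

For polyhedra we take $m=0$. A nonempty convex set defined by linear constraints and by $p_1\le0,\dots,p_m\le0$ has type $(\deg p_1,\dots,\deg p_m)$. The cone of positive semidefinite matrices of order $N$ has type $(N)$.

A set as in Definition 2.2 is semialgebraic, since it is the closure of a union of connected components of $\{x\in\operatorname{aff}K:\prod p_i(x)\ne0\}$.

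**Lemma 2.3.** *If $K$ has type $(d_1,\dots,d_m)$, then so does every nonempty section of $K$ by an affine subspace.*

**Proof.** Let $V$ be the affine hull of the section, so that the section is $K\cap V$. Choose $\bar x\in K$ with $\prod p_i(\bar x)\neq0$. For $x\in V$, expand in powers of $s$:

$$p_i((1-s)x+s\bar x)=s^{\mu_i}\big(\tilde p_i(x)+O(s)\big),$$

where $\tilde p_i\not\equiv0$ on $V$ and $\deg\tilde p_i\le\deg p_i$. This is possible because the left side is nonzero at $s=1$.

Suppose that $x\in K\cap V$ and $\prod\tilde p_i(x)\ne0$. For a small ball $B\subseteq V$ around $x$ and a small $s_0>0$, no $p_i$ has a zero in the connected set

$$\{(1-s)x'+s\bar x:\ x'\in B,\ 0<s<s_0\}\subseteq\operatorname{aff}K.$$

This set meets $K$ and avoids its relative boundary, so it lies in $K$. Since $K$ is closed, $B\subseteq K$. Hence $x\in\operatorname{ri}(K\cap V)$. $\square$

## 3. Quasiconvex problems without minimizers

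Throughout this section, $K$ has type $(d_1,\dots,d_m)$, $f$ is quasiconvex on $K$, and $\operatorname{argmin}_Kf=\emptyset$. If $\nu$ is finite, we replace $h$ by $h-\nu g$. Thus $\nu\in\{0,-\infty\}$.

For large $R$, choose a minimizer $x(R)$ in (2) depending semialgebraically on $R$. Then $f(x(R))\to\nu$ and $\|x(R)\|=O(R)$. If $\nu=0$, the semialgebraic function $\nu(R)$ is positive and tends to $0$. Hence there are $\varepsilon,c>0$ such that

$$f(x(R))\asymp R^{-\varepsilon},\qquad f(x)\ge c(1+\|x\|)^{-\varepsilon},\quad\forall\,x\in K.\tag{6}$$

The affine hull of $\{x(R):R\ge R_0\}$ is the same for all large $R_0$. We replace $\mathbb R^n$ by this subspace and $K$ by its section. This preserves the type (Lemma 2.3), the degree bounds and, up to constants, the estimates above. It does not increase $\kappa$.

We may therefore assume that $K$ has nonempty interior and that no nonzero linear form vanishes for all small $t$ on the bounded curve

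$$z(t):=t\,(x(1/t),1)\in\widehat K.$$

Let $P_i$ denote the homogenization of $p_i$. For $i>m$ we take it to be a linear form.

### 3.1. Monomial curves

**Lemma 3.1.** *There are a basis $e_0,\dots,e_n$ of $\mathbb R^{n+1}$ and numbers $0\le a_0<\dots<a_n$ such that:*

(a) *the coordinates of $z$ satisfy $z_j(t)=t^{a_j}(1+o(1))$;*

(b) *if $\ell$ is $\tau$ or one of the $P_i$ with $i>m$, then the sequence $\ell(e_0),\dots,\ell(e_n)$ consists of zeros, possibly none, followed by nonzero numbers of one sign.*

**Proof.** Start with any basis of linear forms and choose one of least order along $z$. Subtract multiples of it from the others to make their orders strictly larger, and repeat with the remaining forms. After scaling, we obtain coordinates $\xi_0,\dots,\xi_n$ satisfying (a). Here $a_0\ge0$ because $z$ is bounded.

Let $u_0,\dots,u_n$ be the dual basis and put $e_j:=\sum_{i\le j}\delta^{i-j}u_i$ with $\delta>0$. The new coordinates are $y_j=\xi_j-\xi_{j+1}/\delta$, where $\xi_{n+1}:=0$, so (a) still holds.

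Let $i$ be the first index with $\ell(u_i)\ne0$. Then $\ell(e_j)=0$ for $j<i$. If $\delta$ is small, $\ell(e_j)$ has the sign of $\ell(u_i)$ for all $j\ge i$. $\square$

We use these coordinates from now on, and $\mathcal O$ denotes their open positive orthant. The forms in (b) have no zeros in $\mathcal O$. Since $\tau(z(t))=t$, the coefficients of $\tau$ are nonnegative and $\operatorname{ord}_a\tau=1$.

The next lemma turns one minimizing curve into an open family of monomial ones.

**Lemma 3.2.** *Suppose that $b\in\mathbb R^{n+1}$ and $\sigma_0,\dots,\sigma_n>0$ satisfy*

$$b_i<b_j+\sigma_j(a_i-a_j),\quad\forall\,i\ne j.\tag{7}$$

*Then, for all small $t>0$, we have $t^b\in\widehat K$ and $F(t^b)\le\max_jF(z(t^{\sigma_j}))$.*

**Proof.** Put $v_j(t):=t^{b_j-\sigma_ja_j}z(t^{\sigma_j})\in\widehat K$. Let $S_{ij}(t)$ be the $i$-th coordinate of $v_j(t)$ divided by $t^{b_i}$. Then

$$S_{ij}(t)=t^{\,b_j+\sigma_j(a_i-a_j)-b_i}(1+o(1)),$$

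so $S(t)$ tends to the identity matrix. Hence $c(t):=S(t)^{-1}\mathbf 1$ tends to $\mathbf 1:=(1,\dots,1)$. Thus $t^b=\sum_jc_j(t)v_j(t)$ with positive coefficients, and (3) applies. $\square$

Given one exponent $\alpha^i$ occurring in $P_i$ for each $i\le m$, define the *dominance region* $\Omega(\alpha^1,\dots,\alpha^m)$. It consists of those $y\in\mathcal O$ at which, for every $i\le m$, the term of $P_i$ with exponent $\alpha^i$ exceeds in absolute value the sum of the absolute values of the other terms.

**Lemma 3.3.** *A dominance region that meets $\widehat K$ is contained in $\widehat K$. In particular, $\mathcal O\subseteq\widehat K$ if $m=0$.*

**Proof.** The region is convex in the coordinates $\log y_j$, hence connected. On it, $\tau>0$ and none of $P_1,\dots,P_{m'}$ vanishes. It therefore avoids the boundary of $\widehat K$. If $m=0$, the region is $\mathcal O$, which contains $z(t)$ for small $t$. $\square$

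### 3.2. The order function

In this subsection $\nu=0$, so $F>0$ on $\widehat K$. Let $U$ be the set of all $b$ such that each $P_i$, $i\le m$, has a single initial exponent $\alpha^i$ at $b$, and $\Omega(\alpha^1,\dots,\alpha^m)\subseteq\widehat K$. The set $U$ is open, and for $b\in U$ we have $t^b\in\widehat K$ for small $t$. By Lemma 3.3, a generic $b$ belongs to $U$ whenever $\widehat K$ contains a curve with $y_j(t)\asymp t^{b_j}$ for all $j$. Define

$$W:=\operatorname{cl}U,\qquad G(b):=\operatorname{ord}_bH-\operatorname{ord}_bQ,\qquad\rho(b):=\operatorname{ord}_b\tau-\min_jb_j .$$

By (5), for generic $b\in U$,

$$F(t^b)\asymp t^{G(b)},\qquad1+\|\pi(t^b)\|\asymp t^{-\rho(b)}.\tag{8}$$

The functions $G$ and $\rho$ are continuous and positively homogeneous, and $W$ is a closed cone. All three are invariant under adding multiples of $\mathbf 1$. We write $b\wedge b'$ for the coordinatewise minimum.

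**Proposition 3.4.** *With this notation:*

(a) *if $b,b'\in W$, then $b\wedge b'\in W$ and $G(b\wedge b')\ge\min\{G(b),G(b')\}$;*

(b) *$G(b)\le\varepsilon\rho(b)$ for all $b\in W$;*

(c) *$a\in W$, $G(a)\ge\varepsilon$ and $\rho(a)\le1$.*

**Proof.** (a): By density and continuity, we may assume that $b,b'\in U$ and that their $2n+2$ coordinates are linearly independent over $\mathbb Q$. Then $b\wedge b'$ is generic, and it gives the orders of the coordinates of $t^b+t^{b'}\in\widehat K$. Hence $b\wedge b'\in U$. The inequality follows from (3) and (5).

(b): For generic $b\in U$, combine (6) and (8). The general case follows by continuity.

(c): For small $\delta>0$, put $\varphi(s):=s-\delta s^2$ and $\sigma_j:=\varphi'(a_j)>0$. By strict concavity, (7) holds at $b=(\varphi(a_j))_j$, hence at all nearby generic $b$. For these, Lemma 3.2, (6) and (8) give $b\in U$ and $G(b)\ge\varepsilon\min_j\sigma_j$. Now let $\delta\to0$ and $b\to a$. Finally, $\rho(a)=1-a_0\le1$. $\square$

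By (c), the closed set $\{b\in W:\ b\ge0,\ G(b)\ge1\}$ is nonempty. For the rest of this subsection, **fix a point $b$ of this set that minimizes $\sum_jb_j$**. Translating and scaling show that $\min_jb_j=0$ and $G(b)=1$. Put $\bar b:=\max_jb_j>0$. By (b),

$$1\le\varepsilon\rho(b),\qquad\rho(b)=\operatorname{ord}_b\tau\le\bar b.\tag{9}$$

Our task is to bound $\rho(b)$ independently of $n$. For a nonzero form $P$ of degree $D$, let

$$\Phi_P(\theta):=\max_{\alpha\in\operatorname{In}_bP}\ \sum_j\alpha_j(b_j-\theta)_+ .$$

This function is convex and piecewise affine with integer slopes. It has slope $-D$ for $\theta<0$ and vanishes for $\theta\ge\bar b$. Therefore

$$\Phi_P(\theta)=\sum_{l=1}^D(\theta_l-\theta)_+,\qquad\bar b\ge\theta_1\ge\dots\ge\theta_D\ge0 .$$

We call $\theta_1,\dots,\theta_D$ the *breakpoints* of $P$.

For fixed $\theta$ and $0<s<1$, put $b^s:=b\wedge((1-s)b+s\theta\mathbf 1)$, so that $b^s_j=b_j-s(b_j-\theta)_+$. By Proposition 3.4(a), $b^s\in W$ and $G(b^s)\ge1-s$. For small $s$, the set $\operatorname{In}_{b^s}P$ consists of the maximizers in the definition of $\Phi_P(\theta)$, and

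$$\operatorname{ord}_{b^s}P=\operatorname{ord}_bP-s\,\Phi_P(\theta).\tag{10}$$

Applying this to $H$ and $Q$ gives

$$\Phi_H(\theta)\le\Phi_Q(\theta)+1,\quad\forall\,\theta\in\mathbb R.\tag{11}$$

Formula (10) also shows that $\Phi_{PP'}=\Phi_P+\Phi_{P'}$. The only breakpoint of $\tau$ is $\rho(b)$, and $\tau^{d-k}$ divides $Q$. Hence

$$\text{at least } d-k \text{ breakpoints of } Q \text{ are equal to } \rho(b).\tag{12}$$

Say that $Q$ *blocks* $\theta$ if it has a breakpoint $\theta'<\theta$ with $\theta-\theta'\le\Phi_Q(\theta)+1$. For $i\le m$, say that $P_i$ *blocks* $\theta$ if it has a breakpoint $\theta'<\theta$ with $\theta-\theta'\le\Phi_{P_i}(\theta)$. In both cases $\theta'$ may be taken to be the largest breakpoint below $\theta$.

**Proposition 3.5.** *All but finitely many $\theta\in\,]0,\bar b[$ are blocked by one of $Q,P_1,\dots,P_m$.*

**Proof.** Let $\theta\in\,]0,\bar b[$ be neither a coordinate of $b$ nor a breakpoint of these forms, and suppose that none of them blocks $\theta$. Let $\chi\ne0$ be the indicator vector of $\{j:b_j>\theta\}$. We show that $G(b-s\chi)\ge1$ and $b-s\chi\in W$ for small $s>0$. Since $b-s\chi\ge0$ for such $s$, this contradicts the choice of $b$.

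*Step 1: the initial exponents.* Let $P$ be one of the forms, and let $\mu_P$ be the number of its breakpoints above $\theta$. Then $\Phi_P'(\theta)=-\mu_P$. Comparing derivatives at $\theta$ gives

$$\langle\chi,\alpha\rangle=\mu_P\quad\text{for every maximizer }\alpha\text{ in the definition of }\Phi_P(\theta).\tag{13}$$

Suppose that an exponent $\beta$ of total degree $\deg P$ satisfies $\langle\chi,\beta\rangle\ge\mu_P+1$. Then $\mu_P<\deg P$, so $P$ has a largest breakpoint $\theta'<\theta$. We have

$$\sum_j\beta_j(b_j-\theta')_+\ge(\mu_P+1)(\theta-\theta'),\qquad\Phi_P(\theta')=\Phi_P(\theta)+\mu_P(\theta-\theta').$$

If $P=P_i$ and $\beta\in\operatorname{In}_bP_i$, the sum on the left is at most $\Phi_{P_i}(\theta')$, so $P_i$ blocks $\theta$. If $P=Q$ and $\beta\in\operatorname{In}_bH$, the sum is at most $\Phi_Q(\theta')+1$ by (11), so $Q$ blocks $\theta$. Both cases are excluded. Thus

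$$\langle\chi,\beta\rangle\le\mu_{P_i}\ \text{ on }\operatorname{In}_bP_i,\qquad\langle\chi,\beta\rangle\le\mu_Q\ \text{ on }\operatorname{In}_bH.\tag{14}$$

*Step 2: the objective.* For small $s>0$, (14) and (13) give

$$\operatorname{ord}_{b-s\chi}H\ge\operatorname{ord}_bH-s\mu_Q,\qquad\operatorname{ord}_{b-s\chi}Q\le\operatorname{ord}_bQ-s\mu_Q.$$

Hence $G(b-s\chi)\ge1$.

*Step 3: feasibility.* Let $\mathcal N$ be an open neighborhood of $b$ on which all initial exponents of each $P_i$ belong to $\operatorname{In}_bP_i$. Fix $s>0$ with $b-s\chi\in\mathcal N$.

Take a small $s'>0$, and then $b'\in U$ so close to $b^{s'}\in W$ that the initial exponent $\alpha^i$ of $P_i$ at $b'$ belongs to $\operatorname{In}_{b^{s'}}P_i$ for each $i\le m$. By (13), $\langle\chi,\alpha^i\rangle=\mu_{P_i}$. Such points $b'$ exist arbitrarily close to $b$, so we may assume that $b'-s\chi\in\mathcal N$.

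For $\beta\in\operatorname{In}_bP_i\setminus\{\alpha^i\}$, (14) gives

$$\langle b'-s\chi,\beta-\alpha^i\rangle\ge\langle b',\beta-\alpha^i\rangle>0.$$

Thus each $P_i$ has the same single initial exponent at $b'-s\chi$ as at $b'$, and so $b'-s\chi\in U$. Letting $b'\to b$ yields $b-s\chi\in W$. $\square$

## 4. Quasiconvex fractional programming

We return to problem (1). Recall that $g>0$ on $K$, that $\deg h\le d$ and $\deg g\le k\le d$, and that $\kappa\le k$ is the degree of $g$ with repeated factors counted once.

### 4.1. A Frank–Wolfe theorem

**Theorem 4.1.** *Let $K$ be a nonempty polyhedron and let $f=h/g$ be quasiconvex on $K$.*

(a) *If $\nu>-\infty$, then $\nu$ is an asymptotic value of order at most $\kappa$. In particular, $\inf_{K\cap L}f=\nu$ for some affine subspace $L$ with $\dim L\le\kappa$.*

(b) *If $\nu=-\infty$, the same assertions hold with $\kappa+1$ in place of $\kappa$.*

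**Proof.** An attained infimum has order $0$. Otherwise we are in the setting of Section 3 with $m=0$. By Lemma 3.3, all the $e_j$ belong to $\operatorname{cl}\widehat K$.

Put $b_j:=-N^{n-j}$ with $N>d$. If $N$ is large, the slopes $(b_{j+1}-b_j)/(a_{j+1}-a_j)$ are positive and strictly decreasing. Hence (7) holds for suitable $\sigma_j>0$, and Lemma 3.2 gives $F(t^b)\to\nu$.

Order monomials lexicographically, with $y_0$ the most significant variable. Among exponents of degree at most $d$, a larger exponent has a smaller weight $\langle b,\cdot\rangle$. Let $y^\beta$ and $y^\alpha$ be the leading monomials of $H$ and $Q$.

(a): Since $F(t^b)\to0$, every monomial of $H$ is smaller than $y^\alpha$. Let $I$ be the set of indices occurring in the leading monomials of $\tau$ and $Q$, and put $l:=\max I$. By (S), $|I|\le\kappa+1$. By Lemma 3.1(b), $\tau(e_l)>0$, so $w:=e_l\in\widehat K$.

Let $w_1,\dots,w_r$ be the vectors $e_j$, $j\in I\setminus\{l\}$, in increasing order of $j$. Then $r\le\kappa$. In (4) we set $y_l=1$ and $y_j=0$ for $j\notin I$. The monomial $y^\alpha$ survives. The order of the surviving monomials is unchanged, because they all have degree $d$. By (L), the value (4) is $0$.

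(b): Now $\beta$ is larger than $\alpha$, and the leading coefficients have opposite signs. Let $i$ be the first index at which the exponents differ, so that $\beta_i>\alpha_i$. Since both have degree $d$, we have $\alpha_j>0$ for some $j>i$. By (S), the set $J:=\{j<i:\alpha_j>0\}$ therefore has at most $\kappa$ elements.

Let $H_0$ be the coefficient of $y_0^{\beta_0}\cdots y_i^{\beta_i}$ in $H$, and let $Q_0$ be the coefficient of $y_0^{\alpha_0}\cdots y_i^{\alpha_i}$ in $Q$. They are polynomials in $y_{i+1},\dots,y_n$ with the same leading coefficients as $H$ and $Q$. For a small fixed $s>0$, they take values of opposite signs at $w:=\sum_{j>i}s^{b_j}e_j$. Moreover, $w\in\widehat K$ because $\tau(e_n)>0$.

Let $w_1,\dots,w_r$ be the vectors $e_j$, $j\in J\cup\{i\}$, in increasing order of $j$. Then $r\le\kappa+1$. Both leading monomials survive in (4), since $\alpha_j=\beta_j=0$ for $j<i$ outside $J$. By (L), the value (4) is $-\infty$. $\square$

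When the denominator is a power of an affine function, half-lines give a necessary and sufficient condition for existence. This includes the pseudoconvex quadratic fractional problem of [14], and the solution set need not be compact.

**Corollary 4.2.** *Let $g$ be a power of an affine function, and let $f=h/g$ be quasiconvex and bounded below on a nonempty polyhedron $K$. Then $f$ attains $\nu$ or tends to $\nu$ along a half-line of $K$. Consequently, $\operatorname{argmin}_Kf\ne\emptyset$ iff there is $\bar x\in K$ such that*

$$f(\bar x)\le\lim_{t\to+\infty}f(x+tu),\quad\forall\,x\in K,\ \forall\,u\in K^\infty\setminus\{0\}.$$

**Proof.** The first assertion is Theorem 4.1(a) with $\kappa\le1$. Every minimizer satisfies the displayed condition. If there is no minimizer, one of the limits equals $\nu$, so no $\bar x$ satisfies it. $\square$

### 4.2. The sharp rate

For an affine subspace $L$, let $\nu_L(R)$ be the value (2) with $K$ replaced by $K\cap L$.

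**Theorem 4.3.** *Let $f=h/g$ be quasiconvex and bounded below on a nonempty polyhedron $K$, and let $k\ge1$. Then, as $R\to+\infty$:*

(a) *$\nu(R)-\nu=O\big(R^{-1/\gamma(d,k)}\big)$;*

(b) *$\nu_L(R)-\nu=O(\nu(R)-\nu)$ for some affine subspace $L$ with $\dim L\le\kappa$.*

**Proof.** Both assertions are trivial if $\nu$ is attained. Otherwise we use Section 3 with $m=0$ and $\nu=0$. Thus $\nu(R)\asymp R^{-\varepsilon}$.

(a): Let $b$ be the vector fixed in Subsection 3.2. By (9), it suffices to prove that $\rho(b)\le\gamma(d,k)$.

Let $\theta_1\ge\dots\ge\theta_d$ be the breakpoints of $Q$, and put $\Psi_\mu:=\Phi_Q(\theta_\mu)+1$. By Proposition 3.5, $Q$ blocks all but finitely many points of $]0,\bar b[$. Apply this below $\theta_d$, above $\theta_1$, and at points of $]\theta_{\mu+1},\theta_\mu[$ tending to $\theta_\mu$. We obtain

$$\theta_d=0,\qquad\bar b-\theta_1\le1,\qquad\theta_\mu-\theta_{\mu+1}\le\Psi_\mu\quad(1\le\mu<d).$$

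Since $\Psi_1=1$ and

$$\Psi_{\mu+1}=\Psi_\mu+\mu(\theta_\mu-\theta_{\mu+1})\le(\mu+1)\Psi_\mu,\tag{15}$$

we have $\Psi_\mu\le\mu!$. If $k=d$, it follows that

$$\rho(b)\le\bar b\le1+\sum_{\mu=1}^{d-1}\mu!=\gamma(d,d).$$

Suppose now that $q:=d-k\ge1$. By (12), $\rho(b)=\theta_{l+1}=\dots=\theta_{l+q}$ for some $l\ge0$. Then $\Psi_{l+q}=\Psi_{l+1}\le(l+1)!$. Using (15) from the index $l+q$ onwards, we get

$$\rho(b)=\sum_{\mu=l+q}^{d-1}(\theta_\mu-\theta_{\mu+1})\le\frac{(l+1)!}{(l+q)!}\sum_{\mu=l+q}^{d-1}\mu!\le\frac1{q!}\sum_{\mu=q}^{d-1}\mu!=\gamma(d,k).$$

The last inequality uses $(q+1)\cdots(q+l)\ge(l+1)!$.

(b): Take a generic vector so close to $a$ that the initial monomials of $\tau$ and $Q$ at this vector are also initial at $a$. Let $I$ be the set of indices occurring in these two monomials. By (S), $|I|\le\kappa+1$.

The sum of the terms of $Q$ that are initial at $a$ does not vanish identically on the span of the $e_j$, $j\in I$. Choose a point $\sum_{j\in I}c_je_j$, with all $c_j>0$, at which this sum is nonzero. Put $y(t):=\sum_{j\in I}c_jt^{a_j}e_j$.

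Then $y(t)\in\operatorname{cl}\mathcal O$ and $\tau(y(t))\asymp t$. Hence $y(t)\in\widehat K$ and $\|\pi(y(t))\|=O(1/t)$. Moreover, $Q(y(t))\asymp t^{\operatorname{ord}_aQ}$ and $H(y(t))=O(t^{\operatorname{ord}_aH})$. By Proposition 3.4(c), $F(y(t))=O(t^\varepsilon)$. The points $\pi(y(t))$ lie in an affine subspace $L$ of dimension at most $\kappa$, and $\nu_L(R)=O(R^{-\varepsilon})$. $\square$

The next example shows that Theorems 4.1(a) and 4.3(a) are sharp for all $d\ge k\ge1$.

**Example 4.4.** Put $q:=d-k$, $K:=[1,+\infty[^k$ and, with the convention $x_0:=1$,

$$f(x):=\sum_{j=1}^kf_j(x),\qquad f_j(x):=\frac{x_{j-1}^{\,q+j}}{x_1x_2\cdots x_j}.$$

Then $f=h/g$ with $g=x_1\cdots x_k$ and $\deg h\le d$.

*Quasiconvexity.* If $p\ge r+1$, the function $s^p/v^r$ is convex for $s,v>0$ and nonincreasing in $v$. Since the geometric mean is concave, $s^p/(v_1\cdots v_r)$ is convex on the positive orthant. If $q\ge1$, each $f_j$ with $j\ge2$ has this form after cancelling one factor $x_{j-1}$. Since $f_1=1/x_1$, the function $f$ is convex.

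If $q=0$, then $x_1f_1=1$, $x_1f_2=x_1^2/x_2$, and

$$x_1f_j=\frac{x_{j-1}^{\,j-1}}{x_2\cdots x_{j-2}\,x_j}\qquad(j\ge3).$$

Hence $x_1f$ is convex, and so $f$ is quasiconvex.

*The infimum.* Let $0<\delta<1$ and write $x_j/x_{j-1}=\delta^{-\Delta_j}$. The inequality $f_j(x)\le\delta$ is equivalent to

$$\Delta_j\ge1+\sum_{i<j}(q+i-1)\Delta_i .$$

Equality holds for all $j$ when $\Delta_j=(q+j-1)!/q!$. This gives a feasible point with $f(x)=k\delta$, so $\nu=0$.

*Sharpness.* If $f(x)\le\delta$, all these inequalities hold. Their coefficients are nonnegative, so induction gives $\Delta_j\ge(q+j-1)!/q!$. Thus $x_k\ge\delta^{-\gamma(d,k)}$, and therefore

$$\nu(R)\asymp R^{-1/\gamma(d,k)}.$$

Also, $x_j/x_{j-1}\to+\infty$ for every $j$ along each minimizing sequence. No hyperplane of $\mathbb R^k$ contains such a sequence, so $\nu$ is not an asymptotic value of order less than $k$. $\square$

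The additional order in Theorem 4.1(b) is needed as well.

**Example 4.5.** On $[1,+\infty[^{k+1}$, with variables $x_0,\dots,x_k$, consider

$$f(x):=-x_0+\sum_{j=1}^k\frac{x_{j-1}^4}{x_j}.$$

This convex function has a denominator of degree $k$, and the choice $x_j=x_{j-1}^4$ shows that $\nu=-\infty$. If $f(x)<0$, then $x_j\ge x_{j-1}^4/x_0$, and hence $x_j\ge x_{j-1}^3$ by induction. Along a minimizing sequence $x_0\to+\infty$, so the sequence lies in no hyperplane. $\square$

### 4.3. The nonpolyhedral case

Curved constraints may prevent attainment even for a linear objective. Their effect is also controlled by degrees alone.

**Theorem 4.6.** *Let $K$ have type $(d_1,\dots,d_m)$, and let $f=h/g$ be quasiconvex and bounded below on $K$. Then:*

(a) *$\inf_{K\cap L}f=\nu$ for some affine subspace $L$ with $\dim L\le\kappa+d_1+\dots+d_m$;*

(b) *$\nu(R)-\nu=O(R^{-1/\Gamma})$, where $\Gamma:=\dfrac{d!}{(d-k)!}\,d_1!\cdots d_m!$.*

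**Proof.** We may again assume that $\nu=0$ is not attained, and use Section 3.

(a): By Proposition 3.4(c), there is a generic $b'\in U$ with $G(b')>0$. Let $I$ be the set of indices occurring in the initial monomials of $\tau,Q,P_1,\dots,P_m$ at $b'$. By (S), $|I|\le1+\kappa+\sum d_i$. Obtain $y(t)$ from $t^{b'}$ by setting the coordinates outside $I$ to zero.

For small $t$, the point $t^{b'}$ lies in the dominance region determined by $b'$, which is contained in $\widehat K$. Decreasing the coordinates outside $I$ leaves the dominant terms unchanged and does not increase the others in absolute value. Hence $y(t)\in\operatorname{cl}\widehat K$. Since $\tau(y(t))>0$, we have $y(t)\in\widehat K$.

The initial monomial of $Q$ survives, so $F(y(t))=O(t^{G(b')})\to0$. The points $\pi(y(t))$ lie in an affine subspace of dimension at most $|I|-1$.

(b): Let $b$ be the vector fixed in Subsection 3.2, let $\theta^*$ be the largest breakpoint of $Q$, and put $B:=\max\{\bar b,\theta^*+1\}$. By (9), it suffices to prove that $B\le\Gamma$.

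Give $]0,B[$ the measure $d\theta/\max\{B-\theta,1\}$, whose total mass is $1+\log B$. The points above $\theta^*$ blocked by $Q$ form the interval $]\theta^*,\theta^*+1]$. This interval has measure at most $1$ and contains $]\bar b,B[$. Together with Proposition 3.5, this shows that almost every point of $]0,B[$ is blocked. A form $P_i$ blocks no point above its largest breakpoint.

Let $P$ be one of $Q,P_1,\dots,P_m$, with breakpoints $\theta_l$. Suppose that $P$ blocks a point $\theta\in\,]\theta_{\mu+1},\theta_\mu[$, where $1\le\mu<\deg P$. If $P=P_i$, then $\Phi_P(\theta)\le\mu(B-\theta)$. If $P=Q$, then

$$\Phi_Q(\theta)+1\le\mu(B-1-\theta)+1\le\mu(B-\theta).$$

In both cases $\theta-\theta_{\mu+1}\le\mu(B-\theta)$, so

$$\frac{B-\theta_{\mu+1}}{\mu+1}\le B-\theta\le B-\theta_{\mu+1}.$$

For fixed $P$ and $\mu$, these points have measure at most $\log(\mu+1)$.

Summing over $\mu$, the form $P_i$ contributes at most $\log d_i!$. For $Q$, at most $k$ of the intervals $]\theta_{\mu+1},\theta_\mu[$ are nonempty, by (12). They contribute at most $\log\big(d!/(d-k)!\big)$. Therefore $1+\log B\le1+\log\Gamma$. $\square$

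The exponent $\Gamma$ is attained when $d=k=1$ and all $d_i=2$: minimize $1/x_1$ subject to $x_1\ge1$ and $x_{j+1}\ge x_j^2$ for $j\le m$. We do not claim that Theorem 4.6 is sharp in general.

Following Klee [13] and [17], an affine subspace $M$ is a *flat asymptote* of $K$ if $K\cap M=\emptyset$ and $\operatorname{dist}(K,M)=0$.

**Corollary 4.7.** *If $K$ has type $(d_1,\dots,d_m)$, then every flat asymptote of $K$ contains a flat asymptote of dimension at most $d_1+\dots+d_m-1$.*

**Proof.** Let $M$ be a flat asymptote and apply Theorem 4.6(a) to the convex quadratic function $\operatorname{dist}(\cdot,M)^2$. We obtain $L$ with $\dim L\le\sum d_i$ and $\operatorname{dist}(K\cap L,M)=0$.

Affine subspaces at distance zero intersect, so $L\cap M\ne\emptyset$. Since $L$ meets $K$, we have $L\cap M\ne L$. On $L$, the distance to $L\cap M$ is at most a constant times the distance to $M$. Hence $L\cap M$ is the required asymptote. $\square$

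For the positive semidefinite cone of order $N$, this is the bound $N-1$ of Lourenço, Muramatsu and Tsuchiya [16].
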